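\documentclass{article}
\usepackage{fullpage}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,bm}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{defn}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{assume}{Assumption}
\newtheorem{remark}{Remark}
\newenvironment{proof}{\par\noindent\textit{Proof:}}{\hfill$\square$\par\medskip}
\newcommand{\PP}{\textit{Property P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\relu}{\mathrm{ReLU}}
\newcommand{\bth}{\bm{\theta}}
\newcommand{\bt}{\bm{\tau}}

\title{On the Landscape of Deep Sparse Networks:\\ No Spurious Valleys near the Interpolation Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Known guarantees against spurious valleys for ReLU networks with $n$ arbitrary labels rely on a neuron with at least $n$ incoming connections, and sparse layers are known to create such valleys. In this paper we show that depth can take the place of that neuron.
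First, for $n$ random inputs in dimension $d$, with $\log n\lesssim d\le n$, a ReLU network with one neuron per layer, skip connections from the input, and only $O(\frac nd\log\frac{en}{d})$ neurons has no spurious valleys, for all labels and all convex losses. Two parallel copies have connected sublevel sets. The same holds with fan-in two and $O(n\log n)$ parameters. These parameter counts are within a logarithmic factor of what is needed merely to fit the data.
Second, we obtain the same conclusions for layered networks of fan-in two and polynomial size, with no skip connections and no distributional assumption.
Finally, we show that spurious valleys return when the size, the depth or the flat part of the activation is given up.
\end{abstract}

\section{Introduction}
\paragraph{Motivation}
Most connections of a trained network can often be removed with little loss of accuracy \cite{han,frankle}, yet the resulting sparse network is hard to train from scratch \cite{evci}. Lin, Sun and Zhang \cite{lin} therefore asked which sparse networks keep the benign loss landscape of wide dense ones. Their positive results for non-polynomial activations require every output neuron to keep $n$ connections, where $n$ is the number of samples. They also showed that a sparse final layer can create spurious valleys.

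This requirement is shared by the rest of the theory. To our knowledge, for non-polynomial activations, arbitrary labels and $n$ well above the input dimension $d$, every theorem that excludes spurious valleys assumes at least $n$ hidden neurons feeding a common neuron \cite{venturi,nmh,nguyen19,nguyen21,lin}. In contrast, about $n/d$ neurons are enough to fit the data \cite{baum,bubeck}. Two questions arise. Can the whole landscape be benign when the network has barely enough neurons to fit the data? And can it be benign when every neuron has only a few connections?

\paragraph{Main contribution}
We answer both questions affirmatively. The structure that we use is a \textit{spine}: a path of ReLU neurons, each of which has a single outgoing connection. A long enough spine removes all spurious valleys, whatever the rest of the network is. Table~\ref{table:res} compares our bounds with earlier ones.

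\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{|c|c|c|c|}
\hline
 & Hidden neurons & Largest fan-in & Skip connections\\
\hline
One wide layer \cite{venturi,nguyen19,nguyen21}, \cite[Theorem 4]{lin} & $\ge n$ & $\ge n$ & none\\
\hline
Wide output neuron \cite{nmh}, \cite[Theorem 5]{lin} & $\ge n$ & $\ge n$ & allowed in \cite{nmh}\\
\hline
Theorem \ref{thm:random}, $s=d$ (random inputs) & $O(\frac nd\log\frac{en}d)$ & $d+1$ & from the input\\
\hline
Theorem \ref{thm:random}, $s=1$ (random inputs) & $O(n\log n)$ & $2$ & from the input\\
\hline
Theorem \ref{thm:comb} & $O(n^2)$ & $2$ & from the first layer\\
\hline
Theorem \ref{thm:comb}, layered & $O(n^4)$ & $2$ & none\\
\hline
\end{tabular}
\caption{Scalar-output networks without spurious valleys. The second row concerns weaker versions of this property. The last two rows assume only that one input coordinate separates the samples. In the last four rows, doubling the network makes all sublevel sets connected.}
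\label{table:res}
\end{table}

\begin{itemize}
\item If the inputs are $k$-neighborly, a spine of $4\lceil n/k\rceil$ neurons connected to the input removes all spurious valleys, and two such spines make all sublevel sets connected (Theorem~\ref{thm:main}). For random inputs this gives benign networks with $O(n\log n)$ parameters at every fan-in from $2$ to $d+1$ (Theorem~\ref{thm:random}).
\item For arbitrary distinct inputs, the same conclusions hold for networks of polynomial size without skip connections (Theorem~\ref{thm:comb}). Here a single connection to each output neuron suffices to exclude spurious valleys.
\item Tree-structured networks do have spurious valleys if they have fewer than $n$ parameters (Theorem~\ref{thm:size}). They can have them at exponential size if the depth is small (Theorem~\ref{thm:depth}). With leaky ReLU in place of ReLU, our basic architecture has them at every depth $m\ge2$ (Theorem~\ref{thm:leaky}).
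\end{itemize}

\subsection{Related Work}
\paragraph{Landscape of neural networks}
ReLU networks generally have non-strict spurious minima \cite{yun}, so global results are usually stated in terms of sublevel sets, following Freeman and Bruna \cite{freeman}. Venturi et al.\ \cite{venturi} excluded spurious valleys for one hidden layer of width $n$, and at a width independent of $n$ for polynomial activations. Nguyen \cite{nguyen19,nguyen21} treated deep networks with strictly monotone activations and one layer of width $n$, or $n+1$ for connectivity. For ReLU, \cite[Theorem 6.1]{nguyen19} asks for width $n$, or $2n$ for connectivity, in every hidden layer. Li et al.\ \cite{li} excluded spurious basins when the last hidden layer has width $n$.

Below $n$ neurons, the known positive results give weaker conclusions. They connect particular pairs of solutions \cite{kuditipudi,nbm}, bound the height of barriers \cite{freeman,baturin}, or describe most activation regions \cite{karhadkar}. Architectural changes have been used to remove spurious minima of a regularized classification loss \cite{liang} and of a planar teacher--student model \cite{zimmermann}.

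\paragraph{Sparse networks}
Evci et al.\ \cite{evci} observed barriers in the landscape of pruned networks. Lin et al.\ \cite{lin} and Le et al.\ \cite{le} proved that fixed sparsity patterns can produce spurious valleys. The closest positive results are \cite[Theorem 5]{lin} and the theorem of Nguyen et al.\ \cite{nmh}, who repair a general network by connecting $n$ hidden neurons to the output. We instead connect a much smaller number of neurons to the input.

Our proofs use several known ideas. The correspondence between narrow ReLU networks and max-min strings was used for approximation by Hanin and Sellke \cite{hanin}. The neighborliness of random points comes from compressed sensing \cite{donoho,candes,foucart}. The step that raises the rank of a family of features is from \cite{venturi}. Passing the predictions between two halves of a network is the usual way to prove connectivity \cite{venturi,nguyen19,kuditipudi}. The negative results use the convexity of networks with positive hidden weights \cite{amos}, and the view of training as projection onto a cone, as in Christof \cite{christof}.

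\subsection{Organization}
Section~\ref{sec:pre} fixes the model. Section~\ref{sec:spine} treats spines that are connected to the input, and Section~\ref{sec:comb} removes the need for these connections. Section~\ref{sec:neg} gives the negative results, and Section~\ref{sec:con} concludes. Proofs that do not appear in the text are in the appendices.

\section{Preliminaries}\label{sec:pre}
\paragraph{Notation}
Vectors are bold, $[n]=\{1,\dots,n\}$, and $\bm 1$ is an all-ones vector. Inequalities, maxima and minima of vectors are entrywise, as is $\relu(z)=\max\{z,0\}$. Logarithms are natural.

\paragraph{Problem setup}
The inputs are the columns of $X=[\bm x_1,\dots,\bm x_n]\in\R^{d\times n}$. A network is a finite directed acyclic graph made of $d$ input nodes with no incoming connections, $d_y$ output neurons with no outgoing connections, and hidden neurons. An input node carries one coordinate of $\bm x$. A neuron $v$ computes
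\[
z_v=b_v+\sum_{u\to v}w_{uv}h_u,\qquad h_v=\sigma_v(z_v),
\]
where $\sigma_v$ is continuous, and is the identity for output neurons. All weights and biases are free parameters, collected in $\bth$. The predictions on the samples form $F(\bth)\in\R^{d_y\times n}$, and the objective is
\[
L(\bth)=\ell(F(\bth)),\qquad \ell:\R^{d_y\times n}\to\R\ \text{ convex}.
\]
The labels are part of $\ell$. Examples are the cross-entropy loss and the squared loss $\frac12\|F-Y\|_F^2$.

The \textit{fan-in} of a neuron is its number of incoming connections. A neuron \textit{reads} $S\subseteq[d]$ if every input node in $S$ is connected to it. The \textit{depth} is the largest number of hidden neurons on a directed path. A \textit{tree network} has $d_y=1$ and exactly one outgoing connection from each hidden neuron.

\begin{defn}[\textbf{Spurious valley} \cite{venturi,lin}]
A spurious valley is a connected component $\mathcal T$ of a sublevel set $\{\bth:L(\bth)\le\omega\}$ such that $\inf_{\mathcal T}L>\inf L$.
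\end{defn}

\begin{defn}[\PP{} \cite{venturi,lin}]
The objective has \PP{} if every point is the start of a continuous path $\bth(t)$, $t\in[0,1)$, along which $L$ is non-increasing and tends to $\inf L$.
\end{defn}

Such a path never leaves the component of a sublevel set in which it starts. Hence \PP{} excludes spurious valleys.

\begin{defn}[\textbf{Spine}]
A spine of an output neuron $o$ is a path $v_1\to\dots\to v_m\to o$ in which each $v_j$ is a hidden ReLU neuron with exactly one outgoing connection. The incoming connections of $v_j$ are unrestricted.
\end{defn}

The simplest example is the \textit{chain network}, which consists of one spine:
\begin{equation}\label{eq:chain}
h_1=\relu(\bm w_1^\top\bm x+b_1),\qquad h_j=\relu(a_jh_{j-1}+\bm w_j^\top\bm x+b_j),\qquad f=a_{m+1}h_m+b_o .
\end{equation}
If each $\bm w_j$ is pruned to $s$ entries, the chain has fan-in at most $s+1$ and $m(s+2)+1$ parameters.

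\section{Spines Connected to the Input}\label{sec:spine}
We first give a deterministic theorem under a geometric condition on the inputs, and then verify the condition for random inputs. The proofs are in Appendices~\ref{app:string} and~\ref{app:spine}.

\subsection{Neighborly Inputs}
\begin{defn}[\textbf{Neighborliness}]
Let $k\in[n]$. A subspace $U\subseteq\R^n$ is $k$-neighborly if, for every $A\subseteq[n]$ with $|A|\le k$, some $\bm u\in U$ is zero on $A$ and negative outside $A$. For $S\subseteq[d]$, let $U_S$ be the span of $\bm 1$ and the rows of $X$ indexed by $S$. The inputs are $k$-neighborly on $S$ if $U_S$ is $k$-neighborly.
\end{defn}

In geometric terms, any $k$ or fewer inputs are the vertices of a face of the convex hull, after projection to the coordinates in $S$.

\begin{thm}\label{thm:main}
Let the inputs be $k$-neighborly on $S$. Suppose that every output neuron has a spine satisfying \textbf{either} of the following conditions:
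\begin{enumerate}
\item[1)] it has at least $4\lceil n/k\rceil$ neurons, and each of them reads $S$;
\item[2)] for some integer $\rho\ge1$, it has at least $12\rho n$ neurons, and any $\rho$ consecutive ones together read $S$.
\end{enumerate}
Then $F$ is surjective, and for every convex $\ell$ the objective has \PP{} and no spurious valleys. If every output neuron has two such spines with no hidden neuron in common, then every sublevel set is path-connected.
\end{thm}

Nothing is assumed about the rest of the network. In particular, any network can be repaired by attaching a chain to each output.

The idea of the proof is that a spine computes nested maxima and minima, with one level for each neuron. For each sample, one max level certifies that the prediction is not too low, and one min level that it is not too high. A level that serves fewer than $k$ samples can be tilted, by neighborliness, so that it serves more of them while no prediction changes. Thus $\lceil n/k\rceil$ levels of one type suffice to move all certificates of that type close to the output. This frees the earlier part of the spine. We rebuild that part as an interpolator, return control to it, and then move the predictions along any chosen segment.

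\subsection{Random Inputs}
\begin{assume}\label{ass:data}
The entries $\xi$ of $X$ are independent, have mean zero and variance one, and satisfy $\mathbb P(|\xi|\ge t)\le2\exp(-t^2/K^2)$ for all $t>0$.
\end{assume}

\begin{thm}\label{thm:random}
Under Assumption~\ref{ass:data} there are constants $C_0,C$, depending only on $K$, with the following property. Let $n\ge2$ and $s\ge1$ be integers with $r:=\max\{s,\lceil C_0\log n\rceil\}\le\min\{d,n\}$. Let the $j$-th neuron of the chain \eqref{eq:chain} read the $s$ coordinates $(j-1)s+1,\dots,js$, reduced modulo $r$ to elements of $[r]$. If
\[
m\ \ge\ C\,\frac ns\,\log\frac{en}{s},
\]
then with probability at least $1-1/n$ the chain satisfies the hypothesis of Theorem~\ref{thm:main}. On this event, for all convex losses simultaneously, the chain has no spurious valleys, and two copies sharing the output neuron have path-connected sublevel sets.
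\end{thm}

The choice $s=d$ gives $O(\frac nd\log\frac{en}d)$ neurons, which is $o(n)$ as soon as $d/\log n\to\infty$. The choice $s=1$ gives fan-in two. Every choice gives $O(n\log n)$ parameters. The labels may be chosen adversarially after the inputs are drawn.

\begin{remark}
The map $F$ of a ReLU network is locally Lipschitz, so fitting all scalar labels requires at least $n$ parameters. A scalar-output network with $N$ hidden neurons has at most $(N+1)(N+d+1)$ parameters, and so it needs $N+1=\Omega(\min\{n/d,\sqrt n\})$. Hence, up to the logarithm, the parameter count in Theorem~\ref{thm:random} is optimal among all ReLU architectures that can fit arbitrary labels. For $s=d$ and $n\le d^2$, so is the neuron count.
\end{remark}

\subsection{Extensions}
Theorem~\ref{thm:main} also applies to deterministic inputs. Distinct points on the unit sphere are $1$-neighborly, as the affine functions $\bm x_i^\top\bm x-1$ show. So a chain of depth $4n$ has no spurious valleys on every such dataset.

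For arbitrary distinct inputs, fix a linear form $t(\bm x)$ with distinct values $t_i=t(\bm x_i)$, and feed the network the features $(t,t^2,\dots,t^{2k})$. The polynomials $-\prod_{i\in A}(t-t_i)^2$ show that these features are $k$-neighborly. After this fixed preprocessing, $4\lceil n/k\rceil$ neurons and $O(n)$ parameters suffice, with no logarithmic loss.

\section{Spines without Input Connections}\label{sec:comb}
The networks of Lin et al.\ \cite{lin} are layered: connections join consecutive layers only. To cover this setting, we let each spine neuron receive the input through private hidden neurons. The assumption of neighborliness then disappears as well.

\begin{defn}[\textbf{Tooth}]
A tooth of a spine neuron $v$ is a path $u_1\to\dots\to u_p\to v$, $p\ge1$, where the $u_i$ are hidden ReLU neurons outside the spine, each $u_i$ has exactly one outgoing connection, and $u_1$ reads a set of coordinates on which the $n$ inputs are pairwise distinct.
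\end{defn}

\begin{thm}\label{thm:comb}
Suppose that every output neuron has a spine of at least $2n(2n+3)$ neurons, each of which has a tooth. Then $F$ is surjective, and for every convex $\ell$ the objective has \PP{} and no spurious valleys. If every output neuron has two such spines with no hidden neuron in common, then every sublevel set is path-connected.
\end{thm}

The proof is in Appendix~\ref{app:comb}. At most $2n$ levels of a spine are needed to certify its predictions. Long stretches of the spine can therefore be made linear, and the teeth of such a stretch act like a wide hidden layer.

Suppose that one input coordinate separates the samples, as is the case under \cite[Assumption 1]{lin}. Teeth of one neuron give a network of fan-in two with $O(n^2)$ neurons per output. Placing $v_j$ in layer $j+1$, with a tooth of $j$ neurons, gives a layered network of fan-in two with $O(n^4)$ neurons per output. If the inputs are merely distinct, it suffices to make the first layer dense. So $n$ connections per output neuron are not necessary for a benign landscape, even among layered networks.

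\section{Tree Networks with Spurious Valleys}\label{sec:neg}
The scalar-output examples above are all tree networks. We now show that, within this class, none of size, depth and the flat part of ReLU can simply be dropped. In this section the loss is $\frac12\|F(\bth)-\bm y\|^2$.

\begin{thm}\label{thm:size}
Consider a ReLU tree network in which some hidden neuron reads a set of coordinates on which the inputs are pairwise distinct. If it has fewer than $n$ parameters, then it has a spurious valley for a non-empty open set of labels.
\end{thm}

\begin{proof}
Let $M\subseteq\R^n$ be the image of $F$. Working backwards from the output, replace the outgoing weight $a$ of each hidden neuron by its sign (by $1$ if $a=0$), and multiply the bias and incoming weights of that neuron by $|a|$. This preserves $F$. Once these signs and the activation pattern are fixed, the remaining parameters range over a closed polyhedral cone on which $F$ is linear. So $M$ is a finite union of closed convex cones of dimension less than $n$.

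Choose a linear form $t(\bm x)$ in the given coordinates that separates the inputs. The network can compute $\relu(t(\bm x)-b)$ for every $b$. Taking $b$ just below each $t(\bm x_i)$ gives a triangular basis, so $M$ spans $\R^n$. Also $M$ is closed under multiplication by real scalars. If $M$ were convex, it would be all of $\R^n$. Hence it is not convex.

The Bunt--Motzkin theorem \cite[Section 9.2]{borwein} states that a closed subset of $\R^n$ is convex if every point has a unique nearest point in it. Thus some $\bm y_0$ has two nearest points $\bm p\ne\bm p'$ in $M$. Each cone contains at most one nearest point, so there is a closed ball $B$ centered at $\bm p$ that contains no other. By compactness, $\|\bm y_0-\bm p\|<\mathrm{dist}(\bm y_0,M\cap\partial B)$. Move $\bm y_0$ slightly towards $\bm p'$, to a point $\bm y$. By the equality case of the triangle inequality, $\bm p'$ is the only nearest point of $\bm y$. Therefore
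\[
\mathrm{dist}(\bm y,M)<\mathrm{dist}(\bm y,M\cap B),\qquad \|\bm y-\bm p\|<\mathrm{dist}(\bm y,M\cap\partial B),
\]
and both inequalities persist for nearby labels. Take $\bth$ with $F(\bth)=\bm p$. By the second inequality, $F$ maps the component of $\{L\le L(\bth)\}$ containing $\bth$ into $B$. By the first, this component is a spurious valley.
\end{proof}

By Theorems~\ref{thm:random} and~\ref{thm:size}, on Gaussian inputs the depth at which the chain with $s=d$ loses its spurious valleys is $n/d$, up to a factor $O(\log\frac{en}d)$. The next two theorems are proved in Appendix~\ref{app:neg}.

\begin{thm}\label{thm:depth}
Consider a ReLU tree network of depth $D\ge1$ in which every input node has one outgoing connection and every neuron has fan-in between $2$ and $\Delta$. If $n\ge12\Delta D$, then it has a spurious valley for a non-empty open set of datasets $(X,\bm y)$.
\end{thm}

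For example, a complete binary tree with $2^{D+1}-2$ hidden neurons can have a spurious valley on $24D$ samples. On generic datasets in the same open set, the polynomial-size trees of Theorem~\ref{thm:comb} have none.

\begin{thm}\label{thm:leaky}
Let $d\ge2$ and $n\ge16d$, and let any $d+1$ inputs be affinely independent. In the chain \eqref{eq:chain} with unpruned $\bm w_j$, replace ReLU by $\max\{z,\alpha z\}$ with $0<\alpha<1$. Then for every depth $m\ge2$ there is a spurious valley for a non-empty open set of labels.
\end{thm}

The width bounds of \cite{nguyen19} suggest that leaky ReLU has an easier landscape than ReLU. For deep chains the order is reversed.

\subsection{Implications for Practice}
Lin et al.\ \cite{lin} advise against pruning the final layer. Our results add that the number of surviving connections does not by itself decide the landscape, since their arrangement matters. A long thin path with access to the input can replace a dense final layer, while an exponentially larger balanced tree can fail to do so.

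These are statements about the geometry of the training loss. Our paths cross plateaus, and non-strict spurious minima remain, for instance where the last neuron of a chain is inactive on all samples. We make no claim about gradient descent or generalization.

\section{Conclusion}\label{sec:con}
We have shown that a benign landscape needs neither $n$ neurons nor a large fan-in. On random inputs, sparse ReLU networks within a logarithmic factor of the interpolation threshold can have no spurious valleys and connected sublevel sets. On general inputs, layered networks of polynomial size can have the same properties. We do not know whether the logarithm in Theorem~\ref{thm:random} is necessary, or whether $o(n)$ neurons can suffice without skip connections.

\appendix

\section{The Max-min Form of a Spine}\label{app:string}
Fix a spine $v_1\to\dots\to v_m\to o$. Let $a_j$ be the weight of $v_{j-1}\to v_j$, and let $a_{m+1}$ be the weight of $v_m\to o$. Let $\bm h_j\in\R^n$ list the values of $v_j$ on the samples. With $\bm h_0=\bm0$ and $a_1=1$, write
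\[
\bm h_j=\relu(a_j\bm h_{j-1}+\bm\phi_j),\qquad \bm f=a_{m+1}\bm h_m+b_o\bm1,
\]
where $\bm\phi_j$ collects the bias and the other incoming connections of $v_j$. We call $\bm f$ the \textit{contribution} of the spine.

Spine neurons feed only their successors, so no node outside the spine, other than $o$, depends on them. In particular, $\bm\phi_j$ is a linear function of the bias and the other incoming weights of $v_j$. It ranges over the span $V_j$ of $\bm1$ and the value vectors of the other in-neighbors of $v_j$.

\paragraph{Non-zero spine weights}
Suppose that $a_j=0$, and take the largest such $j$. Then $v_1,\dots,v_{j-1}$ do not affect $\bm f$. Move $\bm\phi_1,\dots,\bm\phi_{j-1}$ to $\bm 0$ and $a_2,\dots,a_{j-1}$ to $1$. Now $\bm h_{j-1}=\bm0$, so $a_j$ can be moved to $1$. The contribution is constant along this path. From now on all $a_j$ are non-zero and are kept fixed.

\paragraph{Strings}
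For $0\le j\le m$ put
\begin{equation}\label{eq:tau}
c_j=a_{j+1}\cdots a_{m+1},\qquad \bt_j=b_o\bm1+\sum_{l=j+1}^m c_l\bm\phi_l,\qquad \bm g_j=c_j\bm h_j+\bt_j .
\end{equation}
Since $c_j(a_j\bm h_{j-1}+\bm\phi_j)=\bm g_{j-1}-\bt_j$, we have
\begin{equation}\label{eq:string}
\bm g_0=\bt_0,\qquad
\bm g_j=\begin{cases}\max\{\bt_j,\bm g_{j-1}\}&\text{if }c_j>0,\\ \min\{\bt_j,\bm g_{j-1}\}&\text{if }c_j<0,\end{cases}
\qquad \bm g_m=\bm f .
\end{equation}
Following \cite{hanin}, we call a recursion of this form a \textit{string}. Level $0$ is its \textit{base}, every other level is a \textit{max level} or a \textit{min level}, and $\bm f$ is its output. To \textit{push} a level means to subtract a non-negative multiple of $\bm 1$ from it if it is the base or a max level, and to add one if it is a min level.

\paragraph{Moves}
By \eqref{eq:tau}, adding $\bm u/c_l$ to $\bm\phi_l$, for $\bm u\in V_l$, adds $\bm u$ to $\bt_0,\dots,\bt_{l-1}$ and changes no other level. Changing $b_o$ adds the same constant to all levels. Taking differences, we obtain directions in parameter space with the following effects. They can be scaled and superposed.
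\begin{enumerate}
\item[(M1)] Add a multiple of $\bm1$ to one level, and change no other.
\item[(M2)] For $1\le p\le j<p'\le m$, add any $\bm u\in(V_p+\dots+V_j)\cap(V_{j+1}+\dots+V_{p'})$ to $\bt_j$, and change no level outside $\{p,\dots,p'-1\}$.
\end{enumerate}
For (M2), add $\bm u$ through $v_{j+1},\dots,v_{p'}$ and subtract it through $v_p,\dots,v_j$.

\paragraph{Certificates}
A \textit{certificate} for a string and a vector $\bm f$ assigns two levels to each sample $i$. The level $\lambda(i)$ is the base or a max level, the level $\mu(i)$ is the base or a min level, and
\begin{align}
(\bt_{\lambda(i)})_i\ge f_i,&\qquad (\bt_j)_i\ge f_i\ \text{ for all min levels }j>\lambda(i),\label{eq:low}\\
(\bt_{\mu(i)})_i\le f_i,&\qquad (\bt_j)_i\le f_i\ \text{ for all max levels }j>\mu(i).\label{eq:up}
\end{align}
We say that the certificate \textit{uses} the levels $\lambda(i)$ and $\mu(i)$, $i\in[n]$. It uses at most $2n$ levels.

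\begin{lemma}\label{lem:cert}
\begin{enumerate}
\item[(a)] A string has output $\bm f$ if and only if a certificate for $\bm f$ exists.
\item[(b)] If $(\bt,\bm f)$ and $(\bt',\bm f')$ have the same level types and a common certificate, then the string $(1-t)\bt+t\bt'$ has output $(1-t)\bm f+t\bm f'$ for all $t\in[0,1]$.
\item[(c)] Let the output be $\bm f$, and let $\Phi_{j,i}:\R\to\R$ be the map by which the levels above $j$ turn $(\bm g_j)_i$ into $(\bm g_m)_i$. Then $\Phi_{j,i}$ is non-decreasing and $\Phi_{j,i}(f_i)=f_i$.
\end{enumerate}
\end{lemma}
\begin{proof}
At a max level, $(\bm g_j)_i\ge f_i$ holds exactly when $(\bt_j)_i\ge f_i$ or $(\bm g_{j-1})_i\ge f_i$. At a min level it holds exactly when both do. By induction, $(\bm g_m)_i\ge f_i$ is equivalent to \eqref{eq:low} for some $\lambda(i)$. Symmetrically, $(\bm g_m)_i\le f_i$ is equivalent to \eqref{eq:up} for some $\mu(i)$. This proves (a). Part (b) follows because \eqref{eq:low} and \eqref{eq:up} are linear in $(\bt,\bm f)$.

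For (c), a composition of maxima and minima with constants has the form $t\mapsto\min\{b,\max\{a,t\}\}$ with $-\infty\le a\le b\le\infty$. Such a map is non-decreasing and fixes every point of its range, and $f_i$ lies in the range.
\end{proof}

\begin{lemma}\label{lem:touch}
Let $U$ be $k$-neighborly, $|A|\le k$, and $\bt,\bm f\in\R^n$. Then some $\bt'\in\bt+U$ satisfies $\bt'\le\bm f$, with equality on $A$.
\end{lemma}
\begin{proof}
Write $\bm u^{A'}$ for a vector of $U$ that is zero on $A'$ and negative elsewhere. The restrictions to $A$ of the vectors $\bm u^{A\setminus\{i\}}$, $i\in A$, form a basis of $\R^A$. So we can match $\bm f$ on $A$. Then add a large positive multiple of $\bm u^A$.
\end{proof}

The next lemma is the core of the paper.

\begin{lemma}\label{lem:core}
Let $q=\lceil n/k\rceil$. Consider a string with output $\bm f$ in which $4q-1$ levels $j\ge1$, called pivots, are given $k$-neighborly subspaces $U_j$. Allow straight-line moves that add multiples of $\bm1$ to any levels and vectors of $U_j$ to the pivots $j$. Then for every $\bm f'\in\R^n$ there is a finite sequence of moves such that the output equals $\bm f$ during all but the last, and goes linearly from $\bm f$ to $\bm f'$ during the last.
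\end{lemma}
\begin{proof}
Negating all vectors exchanges max and min levels. So we may assume that $2q$ pivots are max levels. Among these $2q$, call the $q$ highest \textit{upper} and the others \textit{lower}. Let $J$ be the lowest upper pivot. Put $R=\max\{\|\bm f\|_\infty,\|\bm f'\|_\infty\}$. To \textit{park} a level means to push it until it is at most $-R\bm1$ (base or max level) or at least $R\bm1$ (min level).

\textbf{Step 1. Make $\lambda(i)\ge J$ for all $i$.}
Take a certificate $(\lambda,\mu)$. For each upper pivot $j$ let $A_j=\lambda^{-1}(j)$, and call $j$ \textit{light} if $|A_j|<k$. Let $E=\{i:\lambda(i)<J\}$. The sets $A_j$ and $E$ are disjoint and $n\le qk$, so
\[
|E|\ \le\ \sum_{j\text{ upper}}(k-|A_j|)\ \le\ \sum_{j\text{ light}}(k-|A_j|).
\]
Hence we can distribute $E$ among the light pivots, obtaining sets $A_j'\supseteq A_j$ of size at most $k$. By Lemma~\ref{lem:touch}, move each light pivot to a vector $\bt_j'\le\bm f$ with equality on $A_j'$.

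The only conditions of the certificate that involve the max level $j$ are $(\bt_j)_i\ge f_i$ for $i\in A_j$, and some of the inequalities $(\bt_j)_i\le f_i$. The vector $\bt_j'$ satisfies all of them. So the output is constant during the move, by Lemma~\ref{lem:cert}(b). Now redefine $\lambda(i)=j$ for $i\in A_j'\setminus A_j$. Condition \eqref{eq:low} still holds, because every min level above $j$ was above the old $\lambda(i)$.

\textbf{Step 2. Rebuild the levels below $J$.}
The conditions \eqref{eq:low} now involve only levels $\ge J$. So the output stays at least $\bm f$ whatever we do below $J$. Park the base and all max levels below $J$. By monotonicity the output cannot increase, so it stays equal to $\bm f$.

As long as the base and these max levels are at most $\bm f$, we have $\bm g_{J-1}\le\bm f$. Lemma~\ref{lem:cert}(c) then shows that the output is at most $\bm f$, and hence equal to $\bm f$. We may therefore park all min levels below $J$. Next, partition $[n]$ into sets $B_j$ of size at most $k$, indexed by the lower pivots. By Lemma~\ref{lem:touch}, move each lower pivot to a vector $\bt_j\le\bm f$ with equality on $B_j$. It is at most $\bm f$ throughout the move, so the output is again constant. At the end, $\bm g_{J-1}=\bm f$.

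\textbf{Step 3. Park the levels $J,\dots,m$, in this order.}
Suppose that $\bm g_{j-1}=\bm f$. While level $j$ is being parked, $(\bm g_j)_i$ moves monotonically from its old value to $f_i$. By Lemma~\ref{lem:cert}(c), the non-decreasing map $\Phi_{j,i}$ takes the value $f_i$ at both ends of this interval, and so on all of it. Thus the output is constant, and afterwards $\bm g_j=\bm f$.

\textbf{Step 4. Move the output.}
All levels other than the lower pivots are now parked. Move each lower pivot to a vector $\bt_j'\le\bm f'$ with equality on $B_j$, all at the same time. Set $\lambda(i)=j$ for $i\in B_j$, and $\mu(i)=0$ for all $i$. This is a certificate for $\bm f$ before the move and for $\bm f'$ after it. Lemma~\ref{lem:cert}(b) completes the proof.
\end{proof}

The move (M2) can disturb levels near the pivot. The last lemma of this appendix shows that unused levels can be ignored.

\begin{lemma}\label{lem:delete}
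Let $H\subseteq[m]$ contain no level used by some certificate of the current contribution $\bm f$. Call the string with the levels of $H$ deleted the reduced string. Then the reduced string has output $\bm f$.

Moreover, let $\bth(t)$, $t\in[0,1]$, be a continuous path from the current point with all $a_j$ fixed, and let $\tilde{\bm f}(t)$ be the output of the reduced string. Then there is a change $\bm\delta$ of the biases of $v_1,\dots,v_m,o$ such that the contribution equals $\bm f$ on the segment from $\bth(0)$ to $\bth(0)+\bm\delta$, and equals $\tilde{\bm f}(t)$ at $\bth(t)+\bm\delta$.
\end{lemma}
\begin{proof}
The certificate is also a certificate for the reduced string, which gives the first claim. Let $R$ bound the absolute values of all entries of $\tilde{\bm f}(t)$ and of the levels in $H$ along the path. By (M1), let $\bm\delta$ push each level of $H$ by $2R$. Pushing unused levels preserves \eqref{eq:low} and \eqref{eq:up}, so the contribution is constant on the first segment.

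At $\bth(t)+\bm\delta$, the reduced string is the same as at $\bth(t)$. The max levels of $H$ are at most $\tilde{\bm f}(t)$, and the min levels of $H$ are at least $\tilde{\bm f}(t)$. So any certificate for the reduced string is a certificate for the full string.
\end{proof}

\section{Missing Proofs for Section \ref{sec:spine}}\label{app:spine}
\subsection{Proof of Theorem \ref{thm:main}}
The \textit{own neurons} of a spine are $v_1,\dots,v_m$, together with one chosen tooth for each of them in the setting of Theorem~\ref{thm:comb}. Its \textit{own parameters} are the biases and incoming weights of these neurons, together with $a_{m+1}$ and $b_o$. They affect $F$ only through the contribution $\bm f$.

Call a spine \textit{steerable} if, from every point and for every $\bm f'\in\R^n$, there is a continuous path in its own parameters along which the contribution is first constant and then goes linearly to $\bm f'$. We require this both in the given network and in the subnetwork formed by the inputs, the own neurons and $o$. The hypotheses of Theorems~\ref{thm:main} and~\ref{thm:comb} pass to that subnetwork, so one argument will cover both cases.

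\begin{lemma}\label{lem:steer}
If every output neuron has a steerable spine, then $F$ is surjective and $L$ has \PP{} for every convex $\ell$. If every output neuron has two steerable spines with no own neuron in common, then every sublevel set is path-connected.
\end{lemma}
\begin{proof}
Spines of different outputs do not interact. Run their constant phases one after another, and their linear phases together. Thus, from any $\bth$ and for any $G\in\R^{d_y\times n}$, there is a path along which $F$ is first constant and then goes linearly to $G$. In particular, $F$ is surjective.

Choose $G_1,G_2,\dots$ with $\ell(G_l)\to\inf\ell$. Put $F_0=F(\bth)$, and let $F_l$ minimize $\ell$ on the segment $[F_{l-1},G_l]$. By convexity, $\ell$ is non-increasing on the segment from $F_{l-1}$ to $F_l$. Follow a path for this segment during the time interval $[1-2^{1-l},1-2^{-l}]$. The concatenation proves \PP.

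Now let $\bth,\bth'$ lie in one sublevel set. By convexity, the path above with $G=F(\bth')$ stays in that set. It remains to show that $F^{-1}(G)$ is path-connected. Let $P_o,Q_o$ be the two spines of $o$, and let $\bm G_o$ be the corresponding row of $G$. By steerability in the subnetwork, there are values of the own parameters of $Q_o$ that give the contribution $\bm G_o$ and put weight zero on all connections from other hidden neurons. Fix such values once and for all.

Start from any point of $F^{-1}(G)$, and do the following for each $o$.
\begin{enumerate}
\item Steer the contribution of $P_o$ to $\bm G_o$. During the linear phase, scale all other incoming weights of $o$ linearly to zero. The two changes cancel.
\item The spine $Q_o$ now has output weight zero. Move the biases and incoming weights of its own neurons to the fixed values.
\item Move the output weight of $P_o$ linearly to zero, and at the same time move $b_o$ and the output weight of $Q_o$ linearly to the fixed values. The output is linear in these three parameters and equals $\bm G_o$ at both ends.
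\end{enumerate}
After this, the hidden neurons that do not belong to any $Q_o$ have no effect on $F$, and we move their biases and incoming weights to zero. The whole path lies in $F^{-1}(G)$, and its endpoint does not depend on the starting point.
\end{proof}

We can now prove Theorem~\ref{thm:main}.

\begin{proof}
By Lemma~\ref{lem:steer}, it suffices to show that the spines are steerable. Make all $a_j$ non-zero as in Appendix~\ref{app:string}, and let $q=\lceil n/k\rceil$.
\begin{enumerate}
\item[1)] We have $U_S\subseteq V_j\cap V_{j+1}$ for $j=1,\dots,4q-1$. By (M2) with $p=j$ and $p'=j+1$, any vector of $U_S$ can be added to $\bt_j$ alone. Together with (M1), this realizes all moves of Lemma~\ref{lem:core}.
\item[2)] Take $6n$ disjoint blocks of $2\rho$ consecutive levels in $[m]$, and fix a certificate. It uses at most $2n$ levels, so at least $4n\ge4q-1$ blocks contain no used level. Choose $4q-1$ of them. In each, let the $\rho$-th level be the pivot, and let $H$ consist of all other levels of the chosen blocks.

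The neurons of each half of a block together read $S$. So (M2) adds any vector of $U_S$ to the pivot while changing only that pivot and levels of $H$. Hence Lemma~\ref{lem:core} applies to the reduced string, and Lemma~\ref{lem:delete} turns the resulting path into the required one.
\end{enumerate}
\end{proof}

\subsection{Proof of Theorem \ref{thm:random}}
The following fact is standard in compressed sensing \cite{donoho,candes}. We derive the form that we need from the textbook statements.

\begin{lemma}\label{lem:random}
Under Assumption~\ref{ass:data} there is $c=c(K)\in(0,1/2)$ such that, if $r\le\min\{d,n\}$ and $k=\lfloor cr/\log(en/r)\rfloor\ge1$, then the inputs are $k$-neighborly on $[r]$ with probability at least $1-2e^{-cr}$.
\end{lemma}
\begin{proof}
Let $X_r$ consist of the first $r$ rows of $X$. By \cite[Theorem 9.2]{foucart}, the restricted isometry constant $\delta_{2k}$ of $X_r/\sqrt r$ is at most $0.3$ with probability at least $1-\varepsilon$, provided that
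\[
r\ge C_1(K)\Big(2k\log\frac{en}{2k}+\log\frac2\varepsilon\Big).
\]
Since $x\log(en/x)$ increases on $(0,n]$, we have $2k\log\frac{en}{2k}\le2cr(2+\log\frac1{2c})$. So the condition holds with $\varepsilon=2e^{-cr}$ if $c$ is small. By \cite[Theorems 6.9 and 4.5]{foucart}, $\delta_{2k}<1/3$ implies the null space property:
\[
\|\bm\gamma_A\|_1<\|\bm\gamma_{A^c}\|_1\qquad\text{for all }\bm\gamma\in\ker X_r\setminus\{\bm0\}\text{ and all }|A|\le k .
\]

Suppose that this property holds but neighborliness fails for a set $A$. Then the subspace $\{\bm u_{A^c}:\bm u\in U_{[r]},\ \bm u_A=\bm0\}$ misses the open negative orthant. By separation, it is orthogonal to a non-zero vector $\bm\gamma_{A^c}\ge\bm0$. The functional $\bm u\mapsto\langle\bm\gamma_{A^c},\bm u_{A^c}\rangle$ on $U_{[r]}$ therefore depends only on $\bm u_A$, so $\bm\gamma_{A^c}$ extends to a vector $\bm\gamma\perp U_{[r]}$. Then $X_r\bm\gamma=\bm0$ and $\sum_i\gamma_i=0$. This gives $\|\bm\gamma_{A^c}\|_1=-\sum_{i\in A}\gamma_i\le\|\bm\gamma_A\|_1$, a contradiction.
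\end{proof}

We can now prove Theorem~\ref{thm:random}.

\begin{proof}
Take $C_0=3/c$ and $S=[r]$. Since $\log(en/r)\le3\log n$, Lemma~\ref{lem:random} applies with $k\ge1$, and its failure probability is at most $2n^{-3}\le1/n$.

If $r=s$, every neuron reads $S$, and $4\lceil n/k\rceil\le8n/k\le\frac{16}c\,\frac ns\log\frac{en}s$. So condition 1) holds for large $C$.

If $r>s$, any $\rho=\lceil r/s\rceil$ consecutive neurons together read $S$, and $12\rho n\le24nr/s$. Here $r=\lceil C_0\log n\rceil\le n$, so the ratio $r/\log(en/r)$ is bounded in terms of $C_0$ alone. As $\log(en/r)\le\log(en/s)$, condition 2) holds for large $C$.
\end{proof}

\section{Missing Proofs for Section \ref{sec:comb}}\label{app:comb}
\subsection{Proof of Theorem \ref{thm:comb}}
\begin{proof}
Each own neuron has a unique path to an output. Hence teeth of different spine neurons are disjoint and do not affect one another, and disjoint spines have no own neuron in common. By Lemma~\ref{lem:steer}, it suffices to prove steerability.

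A tooth can output $\relu(t(\bm x)-b)$, where $t$ is a linear form that separates the inputs: compute this function in the first neuron and pass it on unchanged. As in the proof of Theorem~\ref{thm:size}, the possible value vectors of a tooth therefore span $\R^n$.

Make all $a_j$ non-zero and fix a certificate. Among $2n+3$ disjoint blocks of $2n$ consecutive levels in $[m]$, three contain no used level. In each of these three blocks let the $n$-th level be the pivot, and let $H$ consist of their other levels.

Consider one half $I=\{p,\dots,p+n-1\}$ of such a block. For $l\in I$, let $\bm\xi_l\in\R^n$ be the value vector of the tooth of $v_l$, and let $w_l$ be the weight from that tooth to $v_l$. We raise the rank of $(\bm\xi_l)_{l\in I}$ as in \cite{venturi}. If the rank is less than $n$, take a relation $\sum_{l\in I}\beta_l\bm\xi_l=\bm0$ with some $\beta_{l_0}\ne0$. Move the weights along the line with direction $(\beta_l/c_l)_{l\in I}$ until $w_{l_0}=0$. Then change the tooth of $v_{l_0}$ until $\bm\xi_{l_0}$ lies outside the span of the others. This increases the rank and keeps $\sum_{l\in I}c_l\bm\phi_l$ constant. By \eqref{eq:tau}, only the levels $p,\dots,p+n-2$ change, and they lie in $H$.

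Repeat this until $\sum_{l\in I}V_l=\R^n$ for all six halves. The reduced string has not changed. By (M2), any vector of $\R^n$ can now be added to any of the three pivots while changing only that pivot and levels of $H$. The space $\R^n$ is $n$-neighborly, so Lemma~\ref{lem:core} applies to the reduced string with $q=1$. Applying Lemma~\ref{lem:delete} to the whole path proves steerability.
\end{proof}

\section{Missing Proofs for Section \ref{sec:neg}}\label{app:neg}
Consider a tree network with activation $\sigma(z)=\max\{z,\alpha z\}$, $0\le\alpha<1$. Call $\bth$ \textit{normalized} if every hidden neuron has outgoing weight $1$. Both remaining proofs use the following criterion.

\begin{lemma}\label{lem:valley}
Let $\bth^*$ be normalized, with no hidden neuron vanishing on all samples. Let $\bm\gamma\in\R^n$, and suppose that
\begin{enumerate}
\item[(a)] $\langle\bm\gamma,F(\bth)\rangle\ge0=\langle\bm\gamma,F(\bth^*)\rangle$ for all normalized $\bth$ near $\bth^*$;
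\item[(b)] $F(\bth)\ne F(\bth^*)$ for all normalized $\bth\ne\bth^*$ near $\bth^*$;
\item[(c)] $\langle\bm\gamma,\bm g\rangle\ne0$ for some $\bm g$ in the image of $F$.
\end{enumerate}
Then, for large $\Lambda$ and $\bm y=F(\bth^*)-\Lambda\bm\gamma$, every dataset near $(X,\bm y)$ gives a spurious valley.
\end{lemma}
\begin{proof}
We have
\[
L(\bth)-L(\bth^*)=\Lambda\langle\bm\gamma,F(\bth)\rangle+\tfrac12\|F(\bth)-F(\bth^*)\|^2 .
\]
So $\bth^*$ is the unique minimizer of $L$ on a small closed ball $B$ around it in the space of normalized parameters. Shrink $B$ so that no hidden neuron vanishes on all samples at any point of $B$. All real multiples of $\bm g$ lie in the image of $F$. Hence, for large $\Lambda$,
\[
2\inf L\le\|\bm y\|^2-\frac{\langle\bm y,\bm g\rangle^2}{\|\bm g\|^2}
=\Lambda^2\Big(\|\bm\gamma\|^2-\frac{\langle\bm\gamma,\bm g\rangle^2}{\|\bm g\|^2}\Big)+O(\Lambda)<\Lambda^2\|\bm\gamma\|^2=2L(\bth^*).
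\]
Thus $\inf L<\min_BL$ and $L(\bth^*)<\min_{\partial B}L$. These inequalities and the non-vanishing on $B$ persist for nearby datasets. Fix such a dataset and a number $\omega$ with $L(\bth^*)<\omega<\min_{\partial B}L$.

Let $O$ be the open set on which all outgoing weights of hidden neurons are positive. The rescaling in the proof of Theorem~\ref{thm:size} defines a continuous map $\mathcal N$ from $O$ to the normalized parameters. It preserves $F$, and it multiplies the values of a hidden neuron $v$ by the product $c_v(\bth)$ of the weights from $v$ to the output. Put
\[
\mathcal E=\{\bth\in O:\ L(\bth)\le\omega,\ \mathcal N(\bth)\in B\}.
\]
This set is relatively open in $\{L\le\omega\}$, because $\mathcal N(\mathcal E)$ misses $\partial B$. It is also closed. Indeed, $\|c_v(\bth)\bm h_v(\bth)\|$ is bounded away from zero on $\mathcal E$ for each $v$, so every limit point of $\mathcal E$ lies in $O$, where $\mathcal N$ is continuous. Therefore $\mathcal E$ contains the component of $\{L\le\omega\}$ through $\bth^*$. On this component $L\ge\min_BL>\inf L$.
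\end{proof}

\subsection{Proof of Theorem \ref{thm:depth}}
\begin{proof}
Let $\bth^*$ have all weights $1$, all hidden biases $-1$, and output bias $0$. The \textit{subtree} of a node consists of that node and all nodes with a path to it. Different in-neighbors of a neuron have disjoint subtrees. By induction, the inputs in the subtree of a node can be chosen to give it any positive value, with $z>0$ at all hidden neurons of the subtree: to obtain the value $t$, split $t+1$ equally among the in-neighbors.

\textbf{The samples.}
Mark one in-neighbor of each neuron. Sort the hidden neurons into at most $2D$ non-empty classes, by their distance from the output and by whether they are marked. For each class $\mathcal C$ we construct $\Delta$ points of $\R^d$, called its \textit{centers}.

At each center, give the in-neighbors of every $v\in\mathcal C$ positive values with sum $1$, as above. Do this so that, for each $v$, the $\Delta$ vectors of in-neighbor values affinely span the hyperplane of vectors with sum $1$. Set all remaining inputs to $2$. Then $z_v=0$ for $v\in\mathcal C$. All other hidden neurons have $z>0$, for the following reasons. Inside the subtrees of $\mathcal C$ this holds by construction. A node whose subtree is disjoint from those subtrees has value at least $2$. A neuron fed by a member of $\mathcal C$ also has an in-neighbor of that kind, so it has $z\ge1$. Each later neuron has at least two in-neighbors of value at least $1$, so it too has $z\ge1$.

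Choose $\eta>0$ so small that, for each center $\bm x$ of each class $\mathcal C$, the hidden neurons outside $\mathcal C$ have $z>0$ on the segment $\bm x+t\bm1$, $|t|\le2\eta$. Put five samples at $t=-2\eta,-\eta,0,\eta,2\eta$, with entries $1,-2,2,-2,1$ of $\bm\gamma$. Add $\Delta+1$ samples on which the in-neighbor values of the output neuron affinely span the whole space. So far we have used at most $10\Delta D+\Delta+1\le n$ samples. Choose the others arbitrarily. Set $\gamma_i=0$ outside the five-point groups.

\textbf{Conditions (a) and (c).}
Let $\bth$ be normalized and near $\bth^*$. On a segment of the class $\mathcal C$, the neurons outside $\mathcal C$ are still active, and each $v\in\mathcal C$ has $z_v=\nu_v(t-t_v)$ with $\nu_v>0$ and $|t_v|<\eta$. The network output there is an affine function of $t$ plus $\sum_{v\in\mathcal C}\nu_v\relu(t-t_v)$. Its pairing with $(1,-2,2,-2,1)$ equals $\sum_{v\in\mathcal C}\nu_v|t_v|$. This is non-negative, and it is zero at $\bth^*$, which proves (a). Changing one hidden bias makes some $t_v$ non-zero, which proves (c). Also, every hidden neuron is positive at $t=\eta$ on the segments of its own class.

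\textbf{Condition (b).}
Suppose that $F(\bth)=F(\bth^*)$. Then all $t_v$ vanish, so each $z_v$ is zero at the centers of its class. We claim that the biases and input weights in the subtree of each hidden neuron $v$ are $\kappa_v$ times those of $\bth^*$, for some $\kappa_v>0$. In that case $h_v=\kappa_vh_v^*$.

By induction, $z_v=\sum_{u\to v}\kappa_uh_u^*+b_v$, where $\kappa_u$ denotes the weight if $u$ is an input node. This affine function of the $h_u^*$ vanishes on the hyperplane $\sum_uh_u^*=1$. So all $\kappa_u$ equal $-b_v$, which proves the claim. At the output neuron, the $\Delta+1$ additional samples force all $\kappa_u=1$ and $b_o=0$. Hence $\bth=\bth^*$, and Lemma~\ref{lem:valley} applies.
\end{proof}

\subsection{Proof of Theorem \ref{thm:leaky}}
\begin{proof}
A normalized chain has $z_1=\psi_1$, $z_j=h_{j-1}+\psi_j$ for $j\ge2$, and output $h_m+b_o$, where the $\psi_j$ are arbitrary affine functions. By hypothesis, a non-zero affine function vanishes on at most $d$ samples.

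\textbf{The point $\bth^*$.}
Take an affine function that is positive on $\lfloor n/2\rfloor$ samples and negative on the others. The affine functions that have these signs weakly form a pointed polyhedral cone. Let $\psi_1^*$ span an extreme ray. It vanishes on exactly $d$ samples, and each of its two open sides contains at least $7d$ samples.

By the ham sandwich theorem \cite{matousek}, there is a hyperplane $\{\chi=0\}$ such that each of its open half-spaces contains at most half of the samples of each side. So each of the four strict sign pairs of $(\psi_1^*,\chi)$ occurs on at least $5d/2$ samples. Consider the polyhedron of affine functions $\psi$ with
\[
\chi(\bm x_i)\big(\sigma(\psi_1^*(\bm x_i))+\psi(\bm x_i)\big)\ge0\qquad\text{on all these samples}.
\]
It contains large multiples of $\chi$ and contains no line, so it has a vertex $\psi_2^*$. Then $z_2^*=\sigma(\psi_1^*)+\psi_2^*$ vanishes on at least $d+1$ samples.

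On each side of $\psi_1^*$, the function $z_2^*$ is affine. It is not identically zero there, since otherwise it would equal $(1-\alpha)|\psi_1^*|>0$ on the other side, contrary to the constraints. So it has at most $d$ zeros among the samples of each side. Consequently each strict sign pair of $(z_1^*,z_2^*)$ occurs on at least $3d/2\ge d+1$ samples. Complete $\bth^*$ by $\psi_j^*=0$ for $j\ge3$ and $b_o=0$. Then $z_j^*$ has the sign of $z_2^*$ for all $j\ge2$, and no hidden neuron vanishes on all samples.

\textbf{The vector $\bm\gamma$.}
Let $\pi\in\{+,-\}^2$. Call a sample \textit{strict} for $\pi$ if $(z_1^*,z_2^*)$ has the signs $\pi$ strictly, and \textit{boundary} if it has them weakly but not strictly. Let $\bm\gamma^\pi$ be $1$ on the boundary samples and $0$ on samples of neither kind. Choose its entries on the strict samples so that it is orthogonal to all affine functions. This is possible because the strict samples affinely span $\R^d$. Put $\bm\gamma=\sum_\pi\bm\gamma^\pi$.

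Assign the sign $\pi_1$ to the first neuron and $\pi_2$ to the others. Let $s_j=1$ if neuron $j$ is assigned $+$, and $s_j=\alpha$ otherwise. Let $f_{\bth}^\pi$ be the affine function obtained from the normalized network $f_{\bth}$ by replacing the $j$-th activation with multiplication by $s_j$. Induction on the depth gives
\[
f_{\bth}-f_{\bth}^\pi=\sum_{j=1}^m s_{j+1}\cdots s_m\,\big(\sigma(z_j)-s_jz_j\big),
\]
where the $z_j$ are the pre-activations of $f_{\bth}$. Every term is non-negative. Since $\alpha>0$, a term vanishes exactly when $z_j$ weakly has its assigned sign. Near $\bth^*$, all terms vanish on the strict samples. So $\langle\bm\gamma^\pi,F(\bth)\rangle$ is the sum of these terms over the boundary samples, which proves (a).

\textbf{Conditions (b) and (c).}
Suppose that $\langle\bm\gamma,F(\bth)\rangle=0$. A sample with $z_1^*=0$ is a boundary sample for both values of $\pi_1$, so $z_1=0$ there. Likewise, $z_j=0$ for all $j\ge2$ on the samples with $z_2^*=0$. A small change of $b_1$ violates the first condition, which proves (c).

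The first condition also gives $\psi_1=\kappa\psi_1^*$ with $\kappa>0$. Then $z_2-\kappa z_2^*$ is affine and vanishes on $d+1$ samples, so $\psi_2=\kappa\psi_2^*$. For $j\ge3$, the function $\psi_j=z_j-h_{j-1}$ vanishes on the same samples, so it is zero. Thus $F(\bth)=\kappa F(\bth^*)+b_o\bm1$. As $F(\bth^*)$ is not constant, $F(\bth)=F(\bth^*)$ forces $\kappa=1$ and $b_o=0$. This proves (b), and Lemma~\ref{lem:valley} applies.
\end{proof}

\end{document}
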